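# THE GUMBEL TRICK WITHOUT THE MAX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Perturb-and-MAP has two parts: noise added to the scores of the elements, and a maximization that turns the noisy scores into a structure. Changing the noise is known to yield the Gibbs distribution almost never. We keep independent Gumbel noise and change the other part, allowing any randomized rule that sees only the noisy scores. For the spanning trees of every connected graph, one such rule samples the Gibbs distribution exactly at every score vector. It draws the graph in the plane with edge lengths set by the noisy scores, and its expected number of arithmetic operations is polynomial, uniformly in the scores. Among binary matroids, an exact rule exists precisely for the regular ones. In general an exact rule exists if and only if the noise scale is at most a critical temperature. This temperature is one for spanning trees, is at least $1/30$ for subsets of every size, and lies between $1/(2n)$ and $1/n$ for assignments of $n$ rows.

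## 1 INTRODUCTION

The Gumbel-max trick draws from a softmax distribution without looking at the scores that define it. It looks at each score once, through standard Gumbel noise, and reports the largest value seen (Gumbel, 1954). Perturb-and-MAP (Papandreou & Yuille, 2011) applies this recipe to subsets, spanning trees and assignments. Its target is the Gibbs distribution, which weights a structure by the exponential of its total score.

The recipe misses its target, and no choice of noise repairs it. Anonymous (2027) shows that for matroid bases some noise law makes the maximizer exact only when the matroid splits into single choices and single exclusions. For the spanning trees of a simple graph this leaves only the cacti, in which no two cycles share an edge. These results range over all noise laws but fix the maximization. They leave open whether the noise destroys information that a sampler needs, or whether the maximizer merely fails to use it.

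> *Can an exact draw from the Gibbs distribution be recovered from one vector of Gumbel-perturbed scores? How much noise can such a recovery tolerate?*

We call a randomized map from perturbed scores to structures a decoder. Like the maximizer, it has no access to the unperturbed scores. Sampling a spanning tree from known scores is classical (Wilson, 1996). A decoder has to do it from a single noisy observation of each edge.

The triangle shows what an exact decoder looks like. Give an edge with perturbed score $z_e$ the length $e^{-z_e/2}$. If the three lengths form a Euclidean triangle, delete a side with probability proportional to the opposite angle. Otherwise delete the longest side, as the maximizer would. The two remaining edges follow the Gibbs distribution on spanning trees, whatever the scores.

This rule extends to every connected graph and to every complex unimodular matroid, and among binary and ternary matroids these are the only ones with an exact decoder (Theorem 1). For graphs it can be run by inserting the edges one at a time and breaking each taut cycle at random (Theorem 2).

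Other structures can be decoded after the noise is scaled down. Each structure set has a critical temperature, the largest scale at which an exact decoder exists, and it separates three families on which maximization fails alike (Theorem 3). Spanning trees tolerate the full standard noise. Subsets tolerate a constant fraction of it, though not all of it once two elements are to be chosen from nine. Assignments of $n$ rows tolerate a fraction of order exactly $1/n$.

## 2 PRELIMINARIES

**Notation.** For a vector $w$ and a set $B$, $w^B=\prod_{e\in B}w_e$. Functions of vectors act entrywise, $\mathrm i$ is the imaginary unit, and $v_\pm=\max(\pm v,0)$. The set $(B\cup\{j\})\setminus\{i\}$ is written $B+j-i$. Matroid terminology follows Oxley (2011).

### 2.1 Structures and the Gibbs Distribution

A structure set $\mathcal X$ is a family of at least two $k$-element subsets of a finite set $E$. Its polynomial is $P(w)=\sum_{B\in\mathcal X}w^B$. With $x_B$ the indicator vector of $B$, scores $\theta\in\mathbb R^E$ define $Z(\theta)=P(e^\theta)$ and the Gibbs distribution $p_\theta(B)=e^{\langle\theta,x_B\rangle}/Z(\theta)$. A face of $\mathcal X$ is the set of maximizers of a linear function $\langle\vartheta,x_B\rangle$. An assignment of $n$ rows to $N\ge n$ columns is the set of its $n$ entries, so $k=n$.

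### 2.2 Decoders and the Critical Temperature

Throughout, $\xi\in\mathbb R^E$ has independent standard Gumbel entries.

**Definition 1** (decoder and critical temperature)**.** A decoder is a measurable map $z\mapsto(f_B(z))_{B\in\mathcal X}$ from $\mathbb R^E$ to the probability distributions on $\mathcal X$, defined up to a null set. It is exact at temperature $c>0$ if $\mathbb E f_B(\theta+c\,\xi)=p_\theta(B)$ for every $\theta$ and $B$. The critical temperature $c^*=c^*(\mathcal X)$ is the supremum of the temperatures at which an exact decoder exists.

The clocks $s_e=\exp(-z_e/c)$ of the perturbed scores $z=\theta+c\,\xi$ are independent exponential variables with rates $w_e=\exp(\theta_e/c)$. With $f$ written as a function of the clocks, exactness reads

$$\int_{(0,\infty)^E}f_B(s)\,e^{-\langle w,s\rangle}\,ds=\frac{(w^B)^c}{w^E\,Z(c\log w)},\qquad w\in(0,\infty)^E. \tag{1}$$

A function on $(0,\infty)^E$ is completely monotone if it is the Laplace transform of a nonnegative measure on $[0,\infty)^E$. This class is closed under products and convergent nonnegative mixtures, and it contains $w_e^{-a}$ and $1/(w_e+a)$ for $a\ge0$.

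**Lemma 1** (exact decoders)**.** *(a) At each temperature there is at most one exact decoder. It exists if and only if the right side of (1) is completely monotone for every $B$.*

*(b) If $\mathcal X$ has an exact decoder at temperature $c$, so does every face. The latter can be taken to ignore the elements that lie in all or in none of the structures of the face.*

*(c) If $\mathcal X$ has an exact decoder at temperature $c$, then $Z(\theta)\neq0$ for all complex $\theta$ with $\|\operatorname{Im}\theta\|_\infty<\pi c/2$. Moreover $c\le2/|B\triangle B'|$ for every two-element face $\{B,B'\}$.*

*(d) An exact decoder exists at temperature $c>0$ if and only if $c\le c^*$.*

## 3 STANDARD GUMBEL NOISE

In this section $c=1$. Lemma 1 and Theorem 1 are proved in Appendix A, and Theorem 2 in Appendix B.

### 3.1 Matroid Bases

A matroid of rank $k$ is complex unimodular if it is represented by a matrix $A\in\mathbb C^{k\times E}$ whose nonzero $k\times k$ minors all have modulus one. The class contains the regular matroids, hence the spanning trees of every connected graph. It also contains $U_{2,4}$, the 2-subsets of four elements.

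Each column of $A$ gives a linear form $\ell_e(\phi)=\sum_iA_{ie}\phi_i$ on $\mathbb C^k$. Given clocks $s$, a basis $B$ and unit complex numbers $\alpha=(\alpha_b)_{b\in B}$, the drawing of $(B,\alpha)$ is the solution $\phi$ of

$$\ell_b(\phi)=\alpha_b\sqrt{s_b},\qquad b\in B.$$

The pair $(B,\alpha)$ is admissible if $|\ell_e(\phi)|^2<s_e$ for every $e\notin B$.

For a graph, $A$ is the signed incidence matrix with the row of a root vertex removed. Then $\phi$ places the vertices in the plane, each tree edge $b$ having length $\sqrt{s_b}$ and direction $\alpha_b$. If every edge $e$ is a string of length $\sqrt{s_e}$, admissibility says that the strings of the tree are taut and all others are slack.

**Theorem 1** (exact decoding of standard Gumbel noise)**.** *(a) For the bases of a complex unimodular matroid,*

$$f_B(s)=\mathbb P_\alpha\big((B,\alpha)\text{ is admissible}\big), \tag{2}$$

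*with independent uniform directions $\alpha_b$, is an exact decoder at temperature one, and $c^*=1$.*

*(b) Every structure set with an exact decoder at temperature one is the set of bases of a matroid, and its polynomial has no zero with all $\operatorname{Re}w_e>0$. A binary or ternary matroid has such a decoder if and only if it is complex unimodular. In particular a binary matroid has one if and only if it is regular.*

The square root of an exponential clock, multiplied by a uniform direction, is a complex Gaussian variable. Each element of $B$ therefore contributes $w_be^{-w_b|\ell_b(\phi)|^2}$ to the density of the drawing. Each element outside $B$ is slack with probability $e^{-w_e|\ell_e(\phi)|^2}$. The product is $w^B$ times a function of $\phi$ common to all bases, which is the Gibbs weight.

On a graph the decoder agrees with the maximizer whenever the perturbed scores differ pairwise by at least $2\log2$. The lengths then differ by factors of at least two. So each edge outside the optimal tree is longer than the whole tree path joining its ends, and the optimal tree is admissible for all directions. The two rules differ only when some perturbed scores are close.

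### 3.2 Spanning Trees

Formula (2) assigns probabilities to exponentially many trees. Algorithm 1 samples from it without evaluating any of them.

---

**Algorithm 1** The exact decoder for spanning trees

**Input:** a connected loopless graph with edges $1,\dots,m$, of which the first $k$ form a spanning tree; perturbed scores $z\in\mathbb R^m$

**Output:** a spanning tree $B$

1. Give each edge $e$ the length $r_e=\exp(-z_e/2)$ and set $B\leftarrow\{1,\dots,k\}$.
2. Draw $B$ in the plane with these lengths and independent uniform directions.
3. For $e=k+1,\dots,m$, lower the length of $e$ continuously from $+\infty$ to $r_e$, keeping every edge of $B$ taut and its direction fixed. Whenever an edge $j\le e$ outside $B$ becomes taut, pivot:
   - Walk around the cycle of $B+j$, and let $\zeta_i\in\mathbb C$ be the displacement along its edge $i$.
   - Choose an edge $i$ of the cycle with probability proportional to $(\operatorname{Re}\zeta_i\bar\zeta_e)_-$, and set $B\leftarrow B+j-i$.
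4. Return $B$.

---

Almost surely the cycle of every pivot contains the edge $e$ being shortened. The pivot releases an edge that points against $e$, in proportion to its projection on $e$. While $e\notin B$ nothing moves, and while $e\in B$ one component of $B-e$ slides along a straight line. Finding the next pivot thus takes one quadratic equation per edge.

**Theorem 2** (decoding by pivots)**.** *For every $\theta\in\mathbb R^m$, Algorithm 1 applied to $z=\theta+\xi$ stops almost surely. Its output has conditional law (2) given $z$, and hence has law $p_\theta$. The expected number of pivots is at most $2k(m-k)$. In exact real arithmetic with square roots, the expected number of operations is $O(km^2)$.*

The gap of an edge is its squared length minus the squared distance between its ends. At a pivot, the gap of the cycle edge $i$ in the tree that omits it changes at a rate proportional to $\operatorname{Re}\zeta_i\bar\zeta_e$. These rates sum to zero because the cycle closes. The mass lost by some trees is therefore the mass gained by the others, and the pivot transfers it.

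## 4 THE CRITICAL TEMPERATURE

This section locates $c^*$ for structure sets beyond Theorem 1(a). Its proofs are in Appendix C.

**Theorem 3** (critical temperatures)**.** *(a) Every structure set whose structures have $k$ elements satisfies $c^*\ge1/(2k)$. For $k=2$ it satisfies $c^*\ge1/2$.*

*(b) For assignments of $n\ge2$ rows to $N\ge n$ columns, and for the perfect matchings of $K_{2n}$,*

$$\frac1{2n}\le c^*\le\frac1n,$$

*and the upper bound is attained at $n=2$.*

*(c) For the $k$-subsets of an $n$-element set with $1\le k<n$, $\frac1{30}\le c^*\le1$. If $k\ge2$ and $n-k\ge7$, then $c^*<1$.*

The upper bounds $1/n$ and $1$ come from complex zeros of the partition function. Two assignments can differ along one cycle of $2n$ entries, and imaginary scores of size $\pi/(2n)$ then make their weights cancel.

Zeros are not the only obstruction. The polynomial of the $k$-subsets has no zero with all $\operatorname{Re}w_e>0$ (Choe et al., 2004, Section 9). Yet for two elements out of nine, the only possible decoder at temperature one would take negative values.

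The bounds $1/(2k)$ and $1/30$ come from undoing the noise with imaginary perturbations. Subject to a growth condition, an exact decoder exists at $c<1/2$ if the average of $1/Z(\theta+\mathrm i\pi c\,\epsilon)$ over random signs $\epsilon$ is nonnegative (Lemma C.1). For $c<1/(2k)$ every term of this average has positive real part. At a constant temperature the terms for large subsets can point in all directions. There we show that the average is the largest Fourier coefficient of the function being averaged, so it cannot pass through zero.

## 5 RELATED WORK

Work on the bias of perturb-and-MAP has mostly kept the maximizer and adjusted the noise or the scores (Papandreou & Yuille, 2011; Niepert et al., 2021). The closest work is Anonymous (2027), whose setting and exponential clocks we use. Its matroid classification rests on two four-element obstructions, $U_{2,4}$ and the triangle with a doubled edge. Both are complex unimodular, so both disappear once the decoder may change. To our knowledge, exact decoders for these structures have not been studied before.

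Asking for a decoder is a comparison of statistical experiments in the sense of Blackwell (1953). Bernoulli factories also sample distributions whose parameters they cannot see (Dughmi et al., 2017; Niazadeh et al., 2021), but they may request an unbounded number of observations. A decoder receives one per element.

Theorem 1(a) joins two known ideas. Scott & Sokal (2014) prove by a Gaussian integral that $1/P$ is completely monotone for complex unimodular matroids. Together with Lemma 1(a), this already gives the existence of a decoder. The drawings in (2) are the planar branched polymers of Brydges & Imbrie (2003) and Kenyon & Winkler (2009), extended to hyperplane arrangements by Mészáros & Postnikov (2013), with the inequalities outside the tree reversed. That the values in (2) have a sum independent of the lengths is a form of their invariance principle.

Algorithm 1 adapts the growth procedure of Kenyon & Winkler, including their idea of breaking a cycle in proportion to the volume that each tree gains. What we add is the Gibbs law of the tree under exponential clocks and the bound on the number of pivots. Theorem 1(b) applies the results of Choe et al. (2004) and known excluded-minor theorems.

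Recent work on complete monotonicity concerns large negative powers of a polynomial (Wei, 2026). Criterion (1) fixes the power at $-1$ and takes fractional powers of the variables, so those results do not decide it. The case $k=2$ of Theorem 3(a) follows from an integral of Sabot et al. (2017). The proof of the constant bound for subsets uses a recursion of Marcus & Lopes (1957) and correlation equations of the kind introduced for spin systems by Callen (1963) and Gallavotti & Miracle-Solé (1968).

## 6 CONCLUSION

On spanning trees the bias of perturb-and-MAP is due to the maximization alone. The Gumbel-perturbed scores suffice for an exact draw, and a planar pivoting rule extracts it (Theorems 1 and 2). On assignments no decoder helps until the noise has shrunk by a factor of order $n$, while on subsets a constant factor is enough (Theorem 3).

Three points remain open. The lower bounds of Theorem 3 prove existence and supply no efficient decoder. The classification at temperature one is incomplete outside the binary and ternary matroids, starting with $U_{2,5}$. Finally, we do not know whether $c^*\ge1/k$ for all structure sets, as holds for $k\le2$. That bound would make the critical temperature of assignments exactly $1/n$.

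## A EXACT DECODERS

### A.1 The Criterion

*Proof of Lemma 1.* (a) Uniqueness and necessity follow from (1) and the injectivity of the Laplace transform. Conversely, let the right sides of (1) be the transforms of nonnegative measures $\mu_B$. These transforms sum to $1/w^E$, so $\sum_B\mu_B$ is Lebesgue measure on the orthant. The densities of the $\mu_B$ then form an exact decoder.

(b) Every sequence of decoders has a subsequence that converges weak-$*$ in $L^\infty((0,\infty)^E)$ to a decoder. The left side of (1) passes to this limit because $e^{-\langle w,s\rangle}$ is integrable.

Let $f$ be exact and let $\vartheta$ define the face. At scores $\theta$ the decoder $z\mapsto f(z+t\vartheta)$ has output law $p_{\theta+t\vartheta}$, which tends to the Gibbs distribution of the face as $t\to\infty$. A weak-$*$ limit point is therefore exact for the face. That Gibbs distribution does not depend on the scores of elements lying in all or none of its structures. So the decoder may replace their perturbed scores by fresh noise.

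(c) The left side of (1) is holomorphic where all $\operatorname{Re}w_e>0$. By the identity theorem, its product with $w^EZ(c\log w)$ equals $\exp(c\sum_{b\in B}\log w_b)$ throughout this domain. Hence $Z(c\log w)\ne0$ there, which is the first claim. The partition function of a face $\{B,B'\}$ vanishes at $\theta=\mathrm i\pi(x_B-x_{B'})/|B\triangle B'|$. With (b), this gives $\pi c/2\le\pi/|B\triangle B'|$.

(d) Let $c'<c$ and $a=c'/c$. Let $S$ be a positive stable variable with $\mathbb Ee^{-\lambda S}=\exp(-\lambda^a)$. If $s$ is independent of $S$ and exponential with rate $\exp(\theta_e/c')$, then

$$\mathbb P\big((s/S)^a>q\big)=\exp\big(-q\exp(\theta_e/c)\big).$$

Clocks at temperature $c'$ can thus be turned into clocks at temperature $c$ without knowing $\theta$, so existence at $c$ implies existence at $c'$.

The convex hull of $\mathcal X$ has an edge, so $c^*<\infty$ by (c). If $c^*>0$, a weak-$*$ limit of exact decoders at temperatures increasing to $c^*$ satisfies (1) at $c^*$. □

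### A.2 Complex Unimodular Matroids

*Proof of Theorem 1(a).* Let the clocks have rates $w$ and fix a basis $B$. The variables $\alpha_b\sqrt{s_b}$ are independent, with densities $(w_b/\pi)e^{-w_b|\cdot|^2}$ on $\mathbb C$. The map $\phi\mapsto(\ell_b(\phi))_{b\in B}$ has real Jacobian $|\det A_B|^2=1$. Hence the drawing has density

$$\pi^{-k}\,w^B\exp\Big(-\sum_{b\in B}w_b|\ell_b(\phi)|^2\Big). \tag{A.1}$$

Given the drawing, the pair is admissible with probability $\exp(-\sum_{e\notin B}w_e|\ell_e(\phi)|^2)$. The complex Gaussian integral and the Cauchy–Binet formula give

$$\pi^{-k}\int_{\mathbb C^k}\exp\Big(-\sum_{e\in E}w_e|\ell_e(\phi)|^2\Big)d\phi=\frac1{\det(A\operatorname{diag}(w)A^*)}=\frac1{P(w)}. \tag{A.2}$$

Therefore $\mathbb Ef_B(s)=w^B/P(w)=p_\theta(B)$. Summing over $B$ shows that $\sum_Bf_B$ has Laplace transform $1/w^E$, so it equals one almost everywhere. Thus $f$ is an exact decoder. Two bases that differ by one exchange form a face, so Lemma 1(c) gives $c^*\le1$ for every matroid. □

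For an arbitrary matrix $A$ of rank $k$ the same computation keeps the Jacobian. Formula (2) then samples the determinantal distribution proportional to $|\det A_B|^2w^B$.

### A.3 Classification

A polynomial has the half-plane property if it has no zero with all $\operatorname{Re}w_e>0$, and a matroid has it if $P$ does. We use three published results.

1. The support of a homogeneous multiaffine polynomial with the half-plane property is the set of bases of a matroid (Choe et al., 2004, Theorem 7.1).
2. The half-plane property passes to minors. It fails for the Fano matroid $F_7$, the non-Fano matroid $F_7^-$, their duals and $P_8$ (Choe et al., 2004, Sections 4 and 11).
3. The complex unimodular matroids are the sixth-root-of-unity matroids (Choe et al., 2004, Section 8.2). Their excluded minors are $U_{2,5}$, $U_{3,5}$ and the five matroids just listed (Geelen et al., 2000).

*Proof of Theorem 1(b).* At $c=1$, Lemma 1(c) says that $P$ has the half-plane property. By the first result $\mathcal X$ is the set of bases of a matroid, and by the second this matroid has none of the five listed minors. If it is binary or ternary, it has no $U_{2,5}$ or $U_{3,5}$ minor either, so it is complex unimodular by the third result. A binary matroid with neither $F_7$ nor its dual as a minor is regular (Tutte, 1958). The converses are Theorem 1(a). □

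## B PIVOTING

For a connected graph, let $\Omega$ be the measure on triples $(s,B,\alpha)$ defined as follows. Take the law of the clocks, counting measure on the spanning trees and the uniform law on the directions, and restrict their product to the admissible triples. By Theorem 1(a), $\Omega$ is a probability measure under which $B$ has conditional law (2) given $s$.

*Proof of Theorem 2.* We show by induction that after stage $e$ the state has law $\Omega$ for the graph with edges $1,\dots,e$. For $e=k$ this is step 2 of the algorithm. Fix $e>k$ and discard the later edges.

*Step 1 (runs).* For $t\ge0$ let $s(t)$ be the clock vector with $s_e$ multiplied by $\exp(t)$. Its entries are independent exponential variables, and their rates $w(t)$ are obtained from $w$ by dividing $w_e$ by $\exp(t)$. During the stage, $t$ decreases from $\infty$ to $0$.

For a triple $(s,B,\alpha)$ let $\phi_t$ be the drawing with clocks $s(t)$. The gap of an edge $j\notin B$ is

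$$g_j(t)=s_j(t)-|\ell_j(\phi_t)|^2,$$

a polynomial of degree at most two in $\exp(t/2)$. Outside a null set of triples, the zeros of the gaps are simple, different from $0$, and different for different edges. Indeed, varying $s_j$ for $j\ne e$ adds a constant to $g_j$ and changes no other gap. If $e\notin B$, then $g_e$ is strictly increasing and the other gaps are constant.

A run is a triple together with a component of $\{t\ge0:\text{all gaps are positive}\}$. It begins at the upper end of this interval and ends at the lower end. Let $\Lambda$ be the measure on runs that counts components, sums over $B$ and integrates over $(s,\alpha)$. Write $\Lambda=\Lambda_0+\Lambda_1$, where $\Lambda_0$ is carried by the runs that begin at $\infty$.

The edge $e$ is not a bridge, so if $e\in B$ some gap tends to $-\infty$ as $t\to\infty$. A run therefore begins at $\infty$ precisely when $e\notin B$ and the triple is admissible for the graph without $e$. The earlier stages do not read $s_e$. By the induction hypothesis, $\Lambda_0$ is thus the law of the first run of the stage.

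*Step 2 (the derivative of a gap).* Suppose that $g_j$ has a simple zero at $t$, and put $U=B+j$. The unique cycle $C(U)$ of $U$ contains $e$, since otherwise $g_j$ would be constant. Let $\zeta_i$ be the displacements around this cycle and put $v_i=\operatorname{Re}\zeta_i\bar\zeta_e$. Then

$$g_j'(t)=v_j,\qquad\sum_{i\in C(U)}v_i=0. \tag{B.1}$$

The second identity holds because $\sum_i\zeta_i=0$. For $j=e$ the first is $g_e'=s_e(t)=|\zeta_e|^2$. For $j\ne e$ the only tree edge that changes is $e$, with $\zeta_e'=\zeta_e/2$. Hence $\zeta_j'=-\zeta_e/2$ and $g_j'=-2\operatorname{Re}\bar\zeta_j\zeta_j'=v_j$.

*Step 3 (the measure of the endpoints).* Consider an endpoint $t\in(0,\infty)$ of a run, at which $g_j$ vanishes. Since $s_i(t)=|\ell_i(\phi)|^2$ for all $i\in U$, the endpoint is determined by $j$ and by its contact, the tuple $(U,t,\phi,(s_i)_{i\notin U})$.

Fix every variable except $s_j$. The equation $g_j(t)=0$ expresses $s_j$ as a function of $t$. By the one-dimensional area formula, summing over the zeros and integrating against the density of $s_j$ amounts to integrating over $t$ against

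$$w_j(t)\exp\big(-w_j(t)s_j(t)\big)\,|g_j'(t)|.$$

For $j=e$ this uses $|ds_e/dt|=\exp(-t)|g_e'(t)|$. At fixed $t$, the clocks and directions of $B$ give $\phi$ the density (A.1) with rates $w(t)$. So the endpoints with tree $U-j$ have measure $|v_j|\,d\sigma_U$, where

$$d\sigma_U=\pi^{-k}\prod_{i\le e}w_i(t)e^{-w_i(t)s_i(t)}\;d\phi\,dt\prod_{i\notin U}\mathbf 1\{s_i>|\ell_i(\phi)|^2\}\,ds_i.$$

The measure $\sigma_U$ does not depend on $j$.

*Step 4 (balance).* As $t$ decreases, a run on $U-j$ ends at the contact if $v_j>0$ and begins there if $v_j<0$. Let $K$ be the kernel that sends a run ending at a contact to the run selected by the pivot. Put $K=0$ on the runs that contain $t=0$ and on the null set excluded in Step 1.

The mass arriving at a contact is $\sum_j(v_j)_+\,d\sigma_U$, which equals $\sum_j(v_j)_-\,d\sigma_U$ by (B.1). The pivot therefore sends mass $(v_i)_-\,d\sigma_U$ to the tree $U-i$. This is the mass of the runs that begin there on that tree. Hence

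$$\Lambda=\Lambda_0+\Lambda K. \tag{B.2}$$

*Step 5 (the mass of $\Lambda_1$).* Fix $t$ and abbreviate $w(t)$ to $w$. Let $M_i=w_i\,\partial_i\log P(w)$ be the Gibbs marginal of edge $i$, so that $\sum_iM_i=k$. Let $\gamma$ be the Gaussian probability measure with density proportional to the integrand of (A.2). Differentiating (A.2) gives $\mathbb E_\gamma|\ell_i|^2=M_i/w_i$.

Integrating the clocks outside $U$ out of $\sigma_U$ leaves $(w^U/P(w))\,\gamma(d\phi)\,dt$. For $i\ne e$ let $q_i$ be the sum of $w^U/P(w)$ over the $U$ whose cycle contains both $i$ and $e$. Then

$$q_i\le w_iM_e,\qquad\sum_{i\ne e}q_i\le k\,w_e(1-M_e).$$

The first bound holds because $U-i$ is a tree containing $e$. The second holds because $U-e$ is a tree avoiding $e$ and the cycle has at most $k$ other edges.

Since $(v_e)_-=0$ and $(v_i)_-\le|\ell_i||\ell_e|$, two applications of the Cauchy–Schwarz inequality bound the mass of $\Lambda_1$ per unit of $t$ by

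$$\sum_{i\ne e}q_i\sqrt{\frac{M_iM_e}{w_iw_e}}\;\le\;\sqrt{\frac{M_e}{w_e}}\,\Big(\sum_{i\ne e}q_i\Big)^{1/2}\Big(\sum_{i\ne e}\frac{q_iM_i}{w_i}\Big)^{1/2}\le\;kM_e\sqrt{1-M_e}.$$

As $dM_e/dt=-M_e(1-M_e)$, the total mass of $\Lambda_1$ is at most $k\int_0^1(1-M)^{-1/2}dM=2k$.

*Step 6 (conclusion).* The run reached after $r$ pivots has the subprobability law $\Lambda_0K^r$. Iterating (B.2) gives $\sum_{r\ge0}\Lambda_0K^r\le\Lambda$. So the algorithm avoids the excluded null set almost surely, and the stage has at most $2k$ pivots in expectation. In particular it almost surely reaches a run containing $t=0$.

The law of the final triple is a probability measure dominated by the restriction of $\Lambda$ to such runs. That restriction is $\Omega$, also a probability measure, so the two are equal. This completes the induction. There are $m-k$ stages, and finding and performing a pivot takes $O(m)$ operations. □

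## C CRITICAL TEMPERATURES

Appendix C.1 gives a sufficient condition for an exact decoder, and Appendix C.2 proves parts (a) and (b) of Theorem 3. In part (c) the bound $c^*\le1$ holds for all matroids by Appendix A.2. Appendices C.3 and C.4 prove the other two claims.

### C.1 Random Signs

Let $\epsilon$ be uniform on $\{-1,1\}^E$. The average in (ii) below is real, because $\epsilon\mapsto-\epsilon$ conjugates its terms.

**Lemma C.1** (random signs)**.** *Let $0<c<1/2$. An exact decoder exists at temperature $c$ if the following two conditions hold.*

*(i) For some $\kappa>0$, $|Z(\theta+\mathrm i\varphi)|\ge\kappa Z(\theta)$ for all real $\theta,\varphi$ with $\|\varphi\|_\infty\le\pi c$.*

*(ii) For all real $\theta$, $\mathbb E_\epsilon\big[1/Z(\theta+\mathrm i\pi c\,\epsilon)\big]\ge0$.*

*Proof.* By (i), $h(u)=1/Z(cu)$ is holomorphic near $\{\|\operatorname{Im}u\|_\infty\le\pi\}$. On this set it is bounded by $\kappa^{-1}\exp(c\sum_e|\operatorname{Re}u_e|)$.

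In one variable, integrate $h(t)/(2\sinh\frac{t-u}2)$ around the strip $|\operatorname{Im}t|\le\pi$, with $u$ real. The only pole is $t=u$, and the vertical sides contribute nothing in the limit because $c<1/2$. This gives

$$h(u)=\int_{\mathbb R}\frac{h(t+\mathrm i\pi)+h(t-\mathrm i\pi)}2\,\frac{dt}{2\pi\cosh\frac{t-u}2}.$$

Applying this formula in every coordinate, with $u=\log w$, gives

$$\frac1{\sqrt{w^E}\,Z(c\log w)}=\int_{\mathbb R^E}\mathbb E_\epsilon\Big[\frac1{Z(ct+\mathrm i\pi c\,\epsilon)}\Big]\prod_{e\in E}\frac{\exp(t_e/2)}{\pi\,(w_e+\exp t_e)}\,dt.$$

By (ii) this function is completely monotone. The right side of (1) is its product with $\prod_{e\in B}w_e^{c-1/2}\prod_{e\notin B}w_e^{-1/2}$, so Lemma 1(a) applies. □

### C.2 General Structures and Assignments

*Proof of Theorem 3(a).* Let $c<1/(2k)$ and $\|\varphi\|_\infty\le\pi c$. Every term of $Z(\theta+\mathrm i\varphi)$ has argument at most $\pi ck<\pi/2$ in absolute value. Hence $\operatorname{Re}Z(\theta+\mathrm i\varphi)\ge\cos(\pi ck)Z(\theta)>0$. This gives both conditions of Lemma C.1, so $c^*\ge1/(2k)$.

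For $k=2$ we use Theorem 1 of Sabot et al. (2017). For every symmetric nonnegative matrix $W$ with zero diagonal and every $w>0$, it states that

$$\Big(\frac2\pi\Big)^{|E|/2}\int\frac{\mathbf 1\{2\operatorname{diag}(s)-W\succ0\}}{\sqrt{\det(2\operatorname{diag}(s)-W)}}\,e^{-\langle w,s\rangle}ds=\frac{\exp\big(-\sum_{\{i,j\}}W_{ij}\sqrt{w_iw_j}\big)}{\sqrt{w^E}}.$$

Take $W_{ij}=t\,\mathbf 1\{\{i,j\}\in\mathcal X\}$ and integrate over $t>0$. Then $1/(\sqrt{w^E}Z(\frac12\log w))$ is completely monotone. Multiplying by $\prod_{e\notin B}w_e^{-1/2}$ gives the right side of (1) at $c=1/2$. □

*Proof of Theorem 3(b).* Choose a cycle of length $2n$ in the underlying graph. The structures contained in it are its two perfect matchings. They form a face and differ in $2n$ elements, so $c^*\le1/n$ by Lemma 1(c). The lower bounds are part (a). □

### C.3 Subsets at a Constant Temperature

Let $P_j$ be the $j$th elementary symmetric polynomial and $R_j=P_j/P_{j-1}$. The vector $y$ without its entry $e$ is written $y_{-e}$.

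**Lemma C.2** (ratios)**.** *In a commutative Banach algebra with a unit of norm one, let $y_e=w_e(1+\delta_e)$ for $e=1,\dots,n$, with real $w_e>0$ and $\|\delta_e\|\le1/9$. For $1\le j\le n$, $P_j(y)$ is invertible and $R_j(y)=R_j(w)(1+\delta)$ with $\|\delta\|\le1/3$.*

*Proof.* We induct on $j$, for all $n$ at once. A bound on the relative error $\delta$ is preserved by sums with positive coefficients, which settles $j=1$. For $j\ge2$, the identities

$$jP_j(y)=\sum_ey_eP_{j-1}(y_{-e}),\qquad P_{j-1}(y)=P_{j-2}(y_{-e})\big(y_e+R_{j-1}(y_{-e})\big)$$

give the recursion of Marcus & Lopes (1957),

$$R_j(y)=\frac1j\sum_e\frac{y_e\,R_{j-1}(y_{-e})}{y_e+R_{j-1}(y_{-e})}.$$

It suffices to bound the relative error of each term. Let $\delta'$ be the relative error of $R_{j-1}(y_{-e})$, and put $a=R_{j-1}(w_{-e})/(w_e+R_{j-1}(w_{-e}))\in(0,1)$. The term divided by its value at $w$ is

$$\frac{(1+\delta_e)(1+\delta')}{1+(1-a)\delta_e+a\delta'}=1+a\delta_e+(1-a)\delta'-\frac{a(1-a)(\delta_e-\delta')^2}{1+(1-a)\delta_e+a\delta'}.$$

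By the Neumann series, the inverse of the denominator has norm at most $(1-\frac{1-a}9-\frac a3)^{-1}\le\frac9{8(1-a)}$. The relative error therefore has norm at most

$$\frac a9+\frac{1-a}3+\frac{9a}8\Big(\frac49\Big)^2=\frac13.$$

So $R_j(y)$ is invertible, and hence so is $P_j(y)=R_j(y)P_{j-1}(y)$. □

*Proof that $c^*\ge1/30$.* We check the conditions of Lemma C.1 at $c=1/30$, using $\tan(\pi/30)<1/9$.

*Condition (i).* Apply Lemma C.2 in $\mathbb C$ to $e^{\theta_e+\mathrm i\varphi_e}=e^{\theta_e}\cos\varphi_e\,(1+\mathrm i\tan\varphi_e)$. Since $P_k=R_1\cdots R_k$, condition (i) holds with $\kappa=(\frac23\cos\frac\pi{30})^k$.

*Condition (ii).* For a complex function $g$ of the signs, write $\hat g(S)=\mathbb E[g\,\epsilon^S]$. These functions form a Banach algebra under the norm $\|g\|=\sum_S|\hat g(S)|$. Fix $\theta$ and $0\le\rho\le\pi/30$, and put

$$w_e=e^{\theta_e}\cos\rho,\qquad y_e=w_e(1+\mathrm i\epsilon_e\tan\rho),\qquad F=\frac1{P_k(y)}=\frac1{Z(\theta+\mathrm i\rho\epsilon)}.$$

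Because $k\le n-1$, Lemma C.2 applies to $R_k(y_{-e})$ for each $e$. We have

$$\frac1F=P_{k-1}(y_{-e})\big(w_e+R_k(y_{-e})\big)(1+\epsilon_eb_e),\qquad b_e=\frac{\mathrm iw_e\tan\rho}{w_e+R_k(y_{-e})},$$

and the lemma gives $\|b_e\|\le\frac19\cdot\frac32=\frac16$.

The function $F\cdot(1+\epsilon_eb_e)$ does not depend on $\epsilon_e$, so its Fourier coefficient at every $S\ni e$ vanishes. Hence, for $S\ni e$,

$$|\hat F(S)|=\big|\widehat{Fb_e}(S\setminus\{e\})\big|\le\tfrac16\max_{S'}|\hat F(S')|.$$

The maximum is positive, since $F\ne0$, and so it is attained only at the empty set. Thus $\mathbb EF\ne0$ for every $\rho\in[0,\pi/30]$. This mean is real, continuous in $\rho$ and positive at $\rho=0$. It is therefore positive at $\rho=\pi/30$. □

### C.4 Two Elements out of Nine

*Proof that $c^*<1$ for $k\ge2$ and $n-k\ge7$.* Forcing $k-2$ elements in and $n-k-7$ out leaves the 2-subsets of nine elements as a face. By Lemma 1(b) and (d), it suffices to show that these have no exact decoder at temperature one. Suppose that they have one. We compute it on an open set of clocks and find it negative.

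*Inclusion–exclusion.* Put $B=\{1,2\}$ and $O=\{3,\dots,9\}$. For $S\subseteq O$ the 2-subsets of $B\cup S$ form a face. Let $f^S$ be the probability that its exact decoder returns $B$, a bounded function of the clocks in $B\cup S$. Define

$$h^S=\sum_{S'\subseteq S}(-1)^{|S'|}f^{S'},\qquad\text{so that}\qquad f^O=\sum_{S\subseteq O}(-1)^{|S|}h^S.$$

Here $h^\varnothing=1$. By uniqueness and formula (2) for the triangle,

$$h^{\{j\}}=\mathbb P_\alpha\big(|\sqrt{s_1}+\alpha\sqrt{s_2}|^2>s_j\big)$$

for a uniform direction $\alpha$.

*The higher terms.* Let $\beta=2-\sqrt3$. We claim that if $S$ contains two distinct elements $j,j'$, then $h^S=0$ almost everywhere on $\{s_1+s_2<\beta(s_j+s_{j'})\}$.

Let $D_{S'}$ be the second elementary symmetric polynomial in the variables of $B\cup S'$. By (1), the Laplace transform of $h^S$ in the clocks of $B\cup S$ is

$$H(w)=\frac1{w^S}\sum_{S'\subseteq S}\frac{(-1)^{|S'|}}{D_{S'}(w)}.$$

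The sum vanishes when any variable of $S$ is zero, since its terms then cancel in pairs. So $H$ is a polynomial divided by $\prod_{S'}D_{S'}$.

Let $\omega$ have entries $1$ on $B$, $-\beta$ on $\{j,j'\}$ and $0$ elsewhere. For $w>0$, consider the polynomial $t\mapsto D_{S'}(w+t\omega)$, of degree at most two. Its constant coefficient is positive. Its linear coefficient is $\sum_iw_i\sum_{i'\ne i}\omega_{i'}$, with indices in $B\cup S'$, and is positive because each inner sum is at least $1-2\beta>0$. Its quadratic coefficient is $1$, $1-2\beta$ or $1-4\beta+\beta^2=0$. All its zeros therefore have negative real part, and so do all poles of the rational function $t\mapsto H(w+t\omega)$.

Let $\mu$ be the image of the finite signed measure $h^S(s)e^{-\langle w,s\rangle}ds$ under $s\mapsto\langle\omega,s\rangle$. It has a density, and $\int e^{-tq}\mu(dq)=H(w+t\omega)$ for imaginary $t$. By the Riemann–Lebesgue lemma this rational function vanishes at infinity. It is thus a linear combination of terms $(t+a)^{-r}$ with $\operatorname{Re}a>0$ and $r\ge1$. Each such term is the transform of an integrable function supported on $[0,\infty)$.

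By uniqueness of the Fourier transform, $\mu$ vanishes on $(-\infty,0)$. This holds for every $w>0$, so $h^S\,\mathbf 1\{\langle\omega,s\rangle<0\}$ has zero Laplace transform. The claim follows.

*A negative value.* Choose $\tau\in(\pi/7,\pi/6)$, and consider the point with $s_1=s_2=1$ and $s_j=2+2\cos\tau$ for all $j\in O$. Since $s_j>2+\sqrt3=1/\beta$, every $h^S$ with $|S|\ge2$ vanishes almost everywhere near this point. The functions $h^{\{j\}}$ are continuous and equal $\tau/\pi$ at the point. So $f^O$ agrees almost everywhere near it with a continuous function whose value there is $1-7\tau/\pi<0$. This contradicts $f^O\ge0$. □
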